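# Attribute-Efficient Learning with Independent Irrelevant Attributes: Algorithms and a Quadratic Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision list of length $k$ over $n$ variables can be learned from $O(k\log n)$ examples if running time is unrestricted. Blum and Valiant asked whether a polynomial-time learner can manage with $\mathrm{poly}(k,\log n)$. We show that it can whenever the irrelevant variables are statistically independent of the relevant ones. The distribution within each of these two sets is arbitrary and unknown, and no margin is assumed. Our algorithm uses $O(k^2\log n)$ examples. A second algorithm learns halfspaces and constant-degree polynomial threshold functions of $k$ variables, with arbitrary weights, from $\mathrm{poly}(k,\log n)$ examples in the same setting. We also prove that every statistical query algorithm making polynomially many queries needs the accuracy of $\tilde\Omega(k^2)$ examples to learn decision lists, and we prove a corresponding bound for low-degree tests. These lower bounds apply to the distribution-free problem as well. The main tools are the merging of dependent variables into groups, outlier removal and boosting.

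## 1 Introduction

When a target concept depends on $k$ out of $n$ available variables, one hopes to learn it in polynomial time from $\mathrm{poly}(k,\log n)$ examples. A learner with this sample complexity is called *attribute-efficient*. Littlestone's Winnow algorithm [20] achieves this for disjunctions. Blum [4, 5] and Valiant [25] asked whether it can be achieved for the class $L_k$ of 1-decision lists of length $k$.

Decatur, Goldreich and Ron [9] showed that a limit on running time can increase the number of examples a learner needs. Servedio [23] brought this phenomenon down to decision lists:

**Theorem 1 [23]** *Fix $r\ge1$. If length-preserving one-way permutations exist, then some class of $r$-decision lists can be learned from $O(1/\epsilon)$ examples, but has sample complexity $\Theta(n^r/\epsilon)$ for polynomial-time learners.*

Servedio also constructed a class for which attribute-efficient learning is hard. These classes have cryptographic keys built into their definitions, and his paper ends by asking about $L_k$ itself. Blanc, Koch, Strassle and Tan [3] recently named decision lists as a class for which such a tradeoff has long been conjectured.

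On the algorithmic side, Winnow learns $L_k$ with $2^{O(k)}\log n$ mistakes. Klivans and Servedio [19] obtain $2^{\tilde O(k^{1/3})}\log n$ mistakes in time $n^{\tilde O(k^{1/3})}$; see also [24]. Polynomial bounds are known for lists whose outputs alternate a bounded number of times [10], and for sufficiently unconcentrated distributions [21].

This paper studies the case in which the irrelevant variables are independent of the relevant ones. The relevant variables may have any joint distribution, and so may the irrelevant ones. The familiar obstacles survive this restriction. Every single variable can have exponentially small correlation with the label (Section 5.2), so margin arguments and greedy selection of variables give no polynomial bound. For parities, even the uniform distribution poses a problem equivalent to decoding random linear codes [14].

We prove three results.

- $L_k$ can be learned in this setting in polynomial time from $O(k^2\log n)$ examples (Theorem 2). There is also a mistake-bound version in which an adversary chooses the relevant variables (Corollary 6).
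- Polynomial threshold functions of any fixed degree can be learned in this setting attribute-efficiently and in polynomial time, whatever their weights (Theorem 7). This covers halfspaces and $r$-decision lists.
- No efficient statistical query algorithm improves the exponent 2, and low-degree tests face the same barrier (Theorem 10). To our knowledge this is the first such gap for PAC learning of the full class $L_k$.

We do not settle the distribution-free question. Our lower bounds are unconditional, but they concern two restricted models of computation and are not reductions from a cryptographic assumption.

Both algorithms rest on one idea. A rule in a decision list can be uncorrelated with the label only if earlier rules often fire along with it. When those earlier rules are rare, this is a dependence among the variables, and it can be seen without the labels. Variables found to be dependent are all relevant or all irrelevant. We can therefore merge them into a group without knowing which is the case, and a relevant group never grows beyond size $k$. Once no further merge is possible, the groups reveal something about the label. The lower bound spreads the same dependence evenly over about $k^2$ pairs of variables, so that no one pair shows it.

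Section 2 gives definitions. Sections 3 and 4 contain the two algorithms, Section 5 contains the lower bound, and Section 6 lists open problems.

## 2 Preliminaries

We use the PAC model. A learner receives independent examples $\langle x,c(x)\rangle$ with $x$ drawn from a distribution $\mathcal D$ on $\{0,1\}^n$. With probability at least $1-\delta$ it must output a hypothesis whose error under $\mathcal D$ is at most $\epsilon$.

A *1-decision list* is a sequence $(\ell_1,b_1),\dots,(\ell_k,b_k)$ of literals and bits. Its value is $b_i$ for the first satisfied literal $\ell_i$, and 0 if there is none. Our hypotheses may use either default value. An *$r$-decision list* has conjunctions of at most $r$ literals in place of literals. A *degree-$r$ polynomial threshold function* is the sign of a real polynomial of degree at most $r$ which has no zero on $\{0,1\}^n$. Every $r$-decision list is such a function, as one sees by giving its rules geometrically decreasing weights.

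We say that the pair $(c,\mathcal D)$ is *$k$-separated* if there is a set $R$ of at most $k$ variables such that

- the list or polynomial representing $c$ uses only variables in $R$, and
- the vectors $x_R$ and $x_{\overline R}$ are independent under $\mathcal D$.

Variables in $R$ are *relevant* and the others are *irrelevant*. The learner knows $k$ but not $R$. A set of variables is *pure* if it is contained in $R$ or in $\overline R$.

We use the Chernoff bounds for sampling without replacement [16]. Let $A\subseteq[m]$ be fixed, let $B\subseteq[m]$ be a uniformly random set of a given size, and let $\mu=|A||B|/m$. For every $\mu'\ge\mu$,

$$\Pr[|A\cap B|\ge2\mu']\le e^{-\mu'/3},\qquad \Pr[|A\cap B|\le\mu/2]\le e^{-\mu/8}.\tag{1}$$

## 3 Learning Decision Lists by Merging Variables

The goal of this section is the following theorem.

**Theorem 2** *There is a polynomial-time algorithm which learns a 1-decision list $c$ from $O((k/\epsilon)^2\log(n/\delta))$ examples whenever $(c,\mathcal D)$ is $k$-separated. When it succeeds, its hypothesis is a 1-decision list of length at most $2k$ over the relevant variables.*

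### 3.1 Peeling

Identify a sample of size $m$ with $[m]$, and identify a literal with the set of examples which satisfy it. Let

$$t=\frac{\epsilon m}{16k}.$$

The algorithm maintains a partition of the variables into one *selected group* $G_0$ and some *free groups*. Initially $G_0$ is empty and each variable is a free group.

To *peel* a free group $G$, start with $U=[m]$. As long as some literal $\ell$ over $G$ has $0<|U\cap\ell|\le t$, take the first such literal and delete $U\cap\ell$ from $U$. Let $U_G$ be the final set, and let $P_G=[m]\setminus U_G$. No literal is used twice, so

$$|P_G|\le2|G|t.\tag{2}$$

The selected group is peeled in the same way, with one addition. A literal $\ell$ with $U\cap\ell\ne\emptyset$ may also be used if at most an $\epsilon$ fraction of $U\cap\ell$ disagrees with the majority label of that set. Write $U_0$ for the final set, and $U_0^b$ for its examples with label $b$.

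The literals used in peeling $G_0$, each with the majority label of the examples it deleted, form a decision list $h$. Its default value is the majority label of $U_0$.

For a literal $\ell$ over any group $G$, put $A_\ell=U_G\cap\ell$. Each $A_\ell$ is empty or has more than $t$ elements.

### 3.2 The Algorithm

In each round the algorithm peels every group afresh. If $\min_b|U_0^b|\le\epsilon m$, it outputs $h$ and stops. Otherwise it performs one merge of either of the following kinds.

- **(M1)** Suppose $\ell$ is a literal over a group $G$, and $G'\ne G$ is a free group with
$$|A_\ell\cap P_{G'}|>\frac{\epsilon|G'|}{4k}|A_\ell|.$$
Then $G$ and $G'$ may be merged.
- **(M2)** Suppose $\ell$ is a literal over a free group $G$, the set $A_\ell$ is nonempty, and $|A_\ell\cap U_0^b|\le\frac\epsilon4|A_\ell|$ for some bit $b$. Then $G$ and $G_0$ may be merged.

A merge involving $G_0$ produces the new selected group. We name a merge by its rule, its literal, and the least variable of $G'$ or the bit $b$. The algorithm performs the available merge whose name is lexicographically first, and it fails if none is available. There are at most $n$ merges, so the running time is polynomial.

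### 3.3 Proof of Theorem 2

We first show that the algorithm cannot get stuck while its groups are pure.

**Lemma 3** *Suppose that all groups are pure, that $G_0\subseteq R$, and that $\min_b|U_0^b|>\epsilon m$. Then some merge is available.*

**Proof:** Let the target be $(\ell_1,b_1),(\ell_2,b_2),\dots$. We use the following observation. If $A_{\ell_j}=\emptyset$, then every example of $U_0$ which satisfies $\ell_j$ lies in $P_{G'}$ for a free group $G'\subseteq R$, namely the group of $\ell_j$.

If every $A_{\ell_j}$ were empty, this observation and (2) would give $|U_0^1|\le2kt\le\epsilon m$. So there is a first index $i$ for which $A=A_{\ell_i}$ is nonempty. Let $G$ be the group of $\ell_i$, and note that $A\cap P_G=\emptyset$.

Suppose that (M1) is unavailable. The free groups inside $R$ have total size at most $k$, so at most $\frac\epsilon4|A|$ examples of $A$ lie in their sets $P_{G'}$. By the observation, every other example of $A\cap U_0$ satisfies no earlier literal, and so has label $b_i$. Hence

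$$|A\cap U_0^{1-b_i}|\le\tfrac\epsilon4|A|.$$

If $G=G_0$, then $A\subseteq U_0$, and the peeling of $G_0$ could have continued with $\ell_i$. This is a contradiction. So $G$ is free and (M2) is available. ■

**Lemma 4** *Fix the relevant parts and labels of the $m$ examples arbitrarily, and let the irrelevant parts be independent and identically distributed. Suppose that*

$$m\ge384(k/\epsilon)^2\ln(100n^4/\delta).\tag{3}$$

*Then with probability at least $1-\delta$, all groups remain pure and $G_0\subseteq R$ throughout the execution.*

**Proof:** Consider two auxiliary executions. The *relevant run* is the algorithm applied to the variables of $R$ alone. The *irrelevant run* starts from the singletons of $\overline R$ and applies (M1) to free groups, in the same order of priority, for as long as possible.

Count $G_0$ as belonging to the relevant side. Whether a merge within one side is available depends only on that side. So until the real execution merges across the two sides, its state on each side is a state of the corresponding run.

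Each run has at most $n+1$ states. It therefore produces at most $(n+1)(3n+2)\le10n^2$ sets of the forms $A_\ell$, $P_G$ (with $G$ free) and $U_0^b$.

Apply a uniformly random permutation to the irrelevant parts of the examples. This leaves the distribution of the sample unchanged. Peeling and merging depend only on cardinalities, so the irrelevant run forms the same groups, and its sets are moved by the permutation. Thus (1) applies to any pair consisting of one set from each run.

Consider (M1) across the two sides. It requires $A_\ell\ne\emptyset$, and so $|A_\ell|>t$. By (2), the expected size of $A_\ell\cap P_{G'}$ is at most

$$\mu'=\frac{\epsilon|G'|}{8k}|A_\ell|,\qquad\text{and}\qquad\mu'\ge\frac{\epsilon t}{8k}=\frac{\epsilon^2m}{128k^2}.$$

The rule needs an intersection larger than $2\mu'$. This has probability at most $\exp(-\epsilon^2m/384k^2)$.

Now consider (M2) for an irrelevant group. The rule is used only when $|U_0^b|>\epsilon m$, so the expected intersection exceeds $\epsilon|A_\ell|>\epsilon t$. By (1) the rule is available with probability at most $e^{-\epsilon t/8}$, which is smaller than the previous bound.

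A union bound over at most $100n^4$ pairs of sets completes the proof. ■

**Lemma 5** *Under the hypotheses of Lemma 4, suppose the labels are given by a 1-decision list over $R$. With probability at least $1-\delta$, the algorithm outputs a list over $R$ of length at most $2k$ which errs on fewer than $3\epsilon m$ examples.*

**Proof:** By Lemmas 3 and 4, the algorithm reaches its stopping condition with $G_0\subseteq R$. The list $h$ has at most $2k$ rules. Each rule errs on at most $t$ examples, or on at most an $\epsilon$ fraction of the examples it deleted. The default value errs on at most $\epsilon m$ examples. The total is at most $2kt+2\epsilon m<3\epsilon m$. ■

To prove Theorem 2, draw a sample whose size satisfies (3), and condition on its relevant parts. Since $(c,\mathcal D)$ is $k$-separated, Lemma 5 applies. There are at most $2(4k+1)^{2k}$ lists over $R$ of length at most $2k$. By Hoeffding's inequality and (3), with probability at least $1-\delta$ none of them has a true error which exceeds its sample error by $\epsilon$. So $h$ has error at most $4\epsilon$ with probability at least $1-2\delta$. Rescaling $\epsilon$ and $\delta$ gives the theorem. ■

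### 3.4 A Mistake Bound

Lemma 5 assumes nothing about how the relevant parts are generated. This lets us pass to the on-line model.

**Corollary 6** *Let $c$ be a 1-decision list over a set $R$ of at most $k$ variables. Suppose that the relevant parts of an infinite sequence of examples are fixed arbitrarily in advance, and that the irrelevant parts are independent and identically distributed. There is an on-line learner, running in polynomial time per trial, which with probability at least $1-\delta$ makes $O(k^7\log(n/\delta))$ mistakes in total.*

**Proof:** Decision lists over at most $k$ known variables can be learned in polynomial time with at most $M=O(k^2)$ mistakes, by an algorithm which changes its state only when it errs [5].

We maintain a set $K\subseteq R$, initially empty, and proceed in phases. During a phase we run this algorithm on $K$. We store each example on which it errs, and we restart it after every $M+1$ mistakes. No list over $K$ is consistent with such a block of $M+1$ examples.

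Put $\epsilon=1/(3(M+1))$. Let $m$ be the least multiple of $M+1$ which satisfies (3) with $\delta/(k+1)$ in place of $\delta$. A phase ends when $m$ examples have been stored. Every list over $K$ errs on at least $m/(M+1)=3\epsilon m$ of them.

Given the history before the phase, the choice of stored trials depends only on the relevant parts. So Lemma 5 applies to the stored examples. It yields a list over $R$ with fewer than $3\epsilon m$ errors, and this list must use a variable outside $K$. We add its variables to $K$. There are at most $k+1$ phases, each with at most $m=O(k^6\log(n/\delta))$ mistakes. ■

## 4 Threshold Functions with Arbitrary Weights

We now extend the method to a much larger class.

**Theorem 7** *Fix $r\ge1$. There is a polynomial-time algorithm which learns a degree-$r$ polynomial threshold function $c$ from $\mathrm{poly}(k,1/\epsilon,\log(n/\delta))$ examples whenever $(c,\mathcal D)$ is $k$-separated.*

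In this section labels are $y\in\{-1,1\}$, and $\hat{\mathbf E}$ denotes the average over a sample of size $m$. We use the parameters

$$D=(k+1)^r,\qquad Q=(kD+1)^r,\qquad \tau=\frac1{10kQ},\qquad B=\left\lceil\sqrt{2D^2\ln(mD)/\tau}\right\rceil,$$

$$\gamma=\frac1{2Q(2B)^{2r}},\qquad \eta=\min\{\gamma/5,\ 10^{-2r}\tau\},$$

and we assume that $m\ge2D/\tau$. We treat square roots and exponentials as exact. It is enough to compute them to polynomially many bits.

### 4.1 Removing Outliers

Peeling is replaced by the outlier removal procedure of Blum, Frieze, Kannan and Vempala [6] and of Dunagan and Vempala [13]. We include a proof of the simple bound that we need.

Let $G$ be a group of at most $k$ variables. Let $u(x)$ be the vector of all multilinear monomials of degree at most $r$ in $x_G$, beginning with the constant 1. Its dimension is at most $D$. Given a positive semidefinite matrix $M$, call $x$ *regular* if

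$$\langle v,u(x)\rangle^2\le B^2\,v^{\mathsf T}Mv/m\quad\text{for all }v.\tag{4}$$

Equivalently, $u(x)$ lies in the range of $M$ and $u(x)^{\mathsf T}M^+u(x)\le B^2/m$, where $M^+$ is the pseudoinverse.

Start with $T$ equal to the whole sample, and maintain $M=\sum_{x\in T}u(x)u(x)^{\mathsf T}$. While $T$ contains an irregular example, delete one. The matrix only decreases, so deleted examples remain irregular. At the end, $T$ is exactly the set of regular examples in the sample.

**Lemma 8** *At most $\tau m$ examples are deleted.*

**Proof:** Consider the product of the nonzero eigenvalues of $M$. Up to sign it is a coefficient of the characteristic polynomial, so it is a positive integer. It is at most $(mD)^D$.

Suppose we delete a vector $u$, and let $\lambda=u^{\mathsf T}M^+u\in(B^2/m,1]$. If $\lambda=1$, the rank of $M$ drops. Otherwise the range is unchanged and the product is multiplied by $1-\lambda\le e^{-B^2/m}$.

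Each of the at most $D$ positive ranks therefore lasts for at most $1+(m/B^2)D\ln(mD)$ deletions. The total is at most $D+\tau m/2\le\tau m$. ■

Let $o_G(x)$ be the indicator that $x$ is irregular for the final matrix $M$. Apply Gram–Schmidt to the monomials, starting with the constant, under the form $v^{\mathsf T}Mv'/m$, and discard vectors of norm zero. Multiply each resulting polynomial other than the constant by $1-o_G$. We call these functions the *coordinates* of $G$. They have the following properties.

- By (4), each coordinate $z$ has $|z(x)|\le B$ for all $x$.
- The coordinates and the constant 1 are orthonormal under $\hat{\mathbf E}$.
- On the regular examples of the sample, every polynomial of degree at most $r$ in $x_G$ equals a linear combination of 1 and the coordinates.

### 4.2 A Weak Learner Which Uses Only Relevant Variables

A *statistic* of $G$ is either $o_G$ or a product $zz'$, where each of $z,z'$ is 1 or a coordinate of $G$. The sample mean of $zz'$ is 1 if $z=z'$ and 0 otherwise. The sample mean of $o_G$ is at most $\tau$.

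For $2\le j\le2r$, call a set of $j$ distinct groups *dependent* if we can choose one statistic $f_i$ from each so that

$$\Big|\hat{\mathbf E}\prod_if_i-\prod_i\hat{\mathbf E}f_i\Big|>10^j\eta.$$

The weak learner starts with singleton groups and has two steps.

1. While there is a dependent set, merge one which has as few groups as possible. Discard the new group if it has more than $k$ variables. Otherwise compute its coordinates.
2. Consider all products $h$ of $j\le2r$ factors, each of the form $z/B$ or $|z|/B$ for a coordinate $z$ of a remaining group. The empty product is allowed. Choose the product with the largest *score* $2^{-j}|\hat{\mathbf E}[yh]|$, and output it with the sign that makes $\hat{\mathbf E}[yh]$ nonnegative.

This takes polynomial time for fixed $r$.

**Lemma 9** *For some $m=\mathrm{poly}(k,\log(n/\delta))$ the following holds. If $(c,\mathcal D)$ is $k$-separated, then with probability at least $1-\delta$ the output $h:\{0,1\}^n\to[-1,1]$ depends only on $x_R$ and satisfies $\mathbf E[yh]\ge\gamma/2$.*

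**Proof:** The coordinates of $G$ and the function $o_G$ are determined by $G$ and $M$. There are at most $(n+1)^k(m+1)^{D^2}$ possible pairs $(G,M)$. Let $\mathcal F$ consist of $y$ and all the functions $z$, $|z|$ and $o_G$ arising from these pairs.

Products of at most $4r$ members of $\mathcal F$ are bounded by $B^{4r}$, and both $B$ and $1/\eta$ are $\mathrm{poly}(k,\log m)$. By Hoeffding's inequality and a union bound, for some $m=\mathrm{poly}(k,\log(n/\delta))$ all these products have sample means within $\eta$ of their true means, with probability at least $1-\delta$. Assume that this event occurs.

*All groups are pure.* Suppose that the groups are pure so far, and that the dependent set chosen in step 1 has $j$ groups, from both sides. Let $\phi$ and $\psi$ be the products of the chosen statistics on the two sides. Let $a,b\in[0,1]$ be the corresponding products of sample means.

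Neither side is a dependent set by itself. So $|\mathbf E\phi-a|$ and $|\mathbf E\psi-b|$ are at most $\zeta=(10^{j-1}+1)\eta\le1$. By independence, $\mathbf E[\phi\psi]=\mathbf E\phi\,\mathbf E\psi$. Hence

$$|\hat{\mathbf E}[\phi\psi]-ab|\le3\zeta+\eta\le10^j\eta,$$

which contradicts dependence. It also follows that no relevant variable is ever discarded.

*Some product has score at least $\gamma$.* Consider the groups at the end of step 1. A *term* is a product of at most $r$ coordinates taken from distinct relevant groups. There are at most $Q$ terms, counting the empty product. No set of groups is dependent and $10^{2r}\eta\le\tau$. So for all terms $Z,Z'$ and every relevant group $G$,

$$\big|\hat{\mathbf E}[ZZ']-\mathbf 1_{Z=Z'}\big|\le\tau,\qquad \hat{\mathbf E}[Z^2o_G]\le2\tau.\tag{5}$$

For the second inequality, note that $Z^2o_G=0$ if $Z$ has a factor from $G$. Otherwise the product involves at most $r+1\le2r$ groups.

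Let $X$ be the set of examples which are irregular for some relevant group. It is at most a $k\tau<1$ fraction of the sample. By (5), $\hat{\mathbf E}[Z^2\mathbf 1_X]\le2k\tau$ for each term. The Cauchy–Schwarz inequality then gives

$$\hat{\mathbf E}\big[|Z||Z'|\mathbf 1_X\big]\le2k\tau.\tag{6}$$

Each monomial of the target polynomial factors over at most $r$ relevant groups. On the examples outside $X$, the target polynomial therefore equals a combination $F=\sum_Z\alpha_ZZ$ of terms, and there $yF=|F|>0$.

Let $Z^*$ be a term whose coefficient has the largest absolute value, and call that value $\alpha>0$. By (5),

$$\hat{\mathbf E}\big[|F||Z^*|\big]\ge\big|\hat{\mathbf E}[FZ^*]\big|\ge\alpha(1-Q\tau).$$

By (6), $\hat{\mathbf E}[|F||Z^*|\mathbf 1_X]\le2kQ\tau\alpha$. Together these give

$$\hat{\mathbf E}\big[yF|Z^*|\big]\ge\alpha(1-Q\tau-4kQ\tau)\ge\alpha/2.$$

So some term $Z$ has $|\hat{\mathbf E}[yZ|Z^*|]|\ge1/(2Q)$. Dividing each factor of $Z|Z^*|$ by $B$ gives a product with score at least $\gamma$.

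*The output is relevant.* The chosen product $h$ has $|\hat{\mathbf E}[yh]|\ge\gamma\ge5\eta$. Suppose that it has an irrelevant factor, and let $h'$ be the product of its relevant factors.

The irrelevant factors are bounded by 1 and are jointly independent of $yh'$. Hence $|\mathbf E[yh']|\ge|\mathbf E[yh]|$, and

$$|\hat{\mathbf E}[yh']|\ge|\hat{\mathbf E}[yh]|-2\eta>\tfrac12|\hat{\mathbf E}[yh]|.$$

Since $h'$ has fewer factors, it has a larger score than $h$. This is a contradiction. Finally, the output has true correlation at least $\gamma-\eta\ge\gamma/2$. ■

### 4.3 Proof of Theorem 7

We apply boosting. A weak learner which works only for special distributions cannot usually be boosted. Here it can, because reweighting by a function of $x_R$ preserves the independence of $x_R$ and $x_{\overline R}$. We use the weights of [12] and the potential function of [17].

Start with $H=0$. In each round let $\omega(x)=\min\{1,e^{-yH(x)}\}$, and estimate $\mathbf E\omega$ to within $\epsilon/4$ from fresh examples. If the estimate is at most $3\epsilon/4$, output the sign of $H$. Its error is at most $\Pr[yH\le0]\le\mathbf E\omega\le\epsilon$.

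Otherwise $\mathbf E\omega\ge\epsilon/2$. Rejection sampling then gives examples from the distribution $\mathcal D_\omega$ proportional to $\omega\mathcal D$, at an expected cost of at most $2/\epsilon$ examples each. By induction $H$ depends only on $x_R$, so $(c,\mathcal D_\omega)$ is $k$-separated. Lemma 9 supplies a function $h$ of $x_R$ with $\mathbf E[\omega yh]\ge\sigma$, where $\sigma=\gamma\epsilon/4$. Replace $H$ by $H+\sigma h$.

Let $\Psi(s)=1-s$ for $s\le0$ and $\Psi(s)=e^{-s}$ for $s>0$. Its derivative $-\min\{1,e^{-s}\}$ is 1-Lipschitz. So each round decreases $\mathbf E\Psi(yH)$ by at least

$$\sigma\,\mathbf E[\omega yh]-\sigma^2/2\ge\sigma^2/2.$$

This potential starts at 1 and is nonnegative, so there are at most $2/\sigma^2$ updates.

Give each estimate, each batch of rejection sampling and each call to the weak learner a failure probability $\delta'$. Since $1/\gamma$ is polynomial in $k$ and $\log(n/\delta')$, a union bound succeeds with $\log(1/\delta')=O(\log(n/\epsilon\delta))$. The total number of examples is $\mathrm{poly}(k,1/\epsilon,\log(n/\delta))$. ■

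Changing coordinates to remove ill-conditioning is also the idea behind preconditioning for sparse linear regression [18]. The additional difficulty here is that the outliers of one group may control the label on the examples which matter to another. The statistics $o_G$ detect this.

## 5 A Quadratic Gap

### 5.1 Statistical Queries and Low-Degree Tests

We use the oracle $\mathrm{VSTAT}(m)$ of Feldman et al. [15], which models estimates obtainable from $m$ examples. A query is a function $\phi(x,y)$ with values in $[0,1]$. If its true mean is $p$, the oracle may return any number within

$$\max\{1/m,\ \sqrt{p(1-p)/m}\}$$

of $p$.

A real function of $m$ labelled examples has *degree at most $d$* if it is a sum of functions, each depending on at most $d$ of the examples. This includes every polynomial of degree $d$ in the bits of the sample.

**Theorem 10** *Let $L\ge2$, $N=2^L$, $k=LN$ and $n=k^2$. There is a family of $k$-separated pairs $(c_s,\mathcal D_s)$ with $c_s\in L_k$, and a distribution $\mathcal P_0$ on labelled examples whose labels are independent fair coins, with the following properties. Let $d\ge2$ be even, let*

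$$100\le m\le\frac{N^2}{36000\,d^3},$$

*and choose $s$ uniformly at random.*

1. *For a suitable $\mathrm{VSTAT}(m)$ oracle, every algorithm which makes at most $q$ queries outputs a hypothesis of error less than $2/5$ with probability at most $(q+1)2^{-d}$.*
2. *Let $f$ have degree at most $d$. Its expectation on $m$ examples from $(c_s,\mathcal D_s)$, averaged over $s$, differs from its expectation under $\mathcal P_0^m$ by at most $\sqrt{\mathrm{Var}_{\mathcal P_0^m}(f)/d}$.*

Taking $d$ to be a large multiple of $\log k$, we see that a learner with polynomially many queries needs $m=\Omega(k^2/\log^5k)$. Without a bound on running time, $O(k\log k)$ examples suffice for these instances.

### 5.2 The Hard Distributions

Arrange $k=LN$ *slots* in $L$ levels of $N$ slots each. The target list examines level $L$ first and level 1 last. When it finds a slot equal to 1 in level $j$, it outputs $j\bmod2$. This is the function ODD-MAX-BIT, whose large threshold weights were studied by Beigel [1], with each variable replaced by a disjunction.

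For $1\le j\le L$ let $\pi_j=\kappa2^{-j}$, where $\kappa\in[3/4,1]$ is chosen so that the $\pi_j$ with $j$ odd sum to $1/2$. Let $\pi_0=1-\sum_{j\ge1}\pi_j$, which is positive. Define a distribution $\nu$ on pairs $(u,y)\in\{0,1\}^k\times\{0,1\}$ as follows.

- Choose $j\in\{0,\dots,L\}$ with probability $\pi_j$, and set $y=j\bmod2$.
- If $j\ge1$, set one uniformly random slot of level $j$ to 1.
- If $j\ge2$, also set two distinct uniformly random slots of level $j-1$ to 1.
- Set all other slots to 0.

The label is a fair coin, and it always agrees with the list.

Consider a slot $i$ in a level $j<L$. It equals 1 together with the label $j\bmod2$ with probability $\pi_j/N$. It equals 1 together with the other label with probability $2\pi_{j+1}/N=\pi_j/N$. So $u_i$ is independent of $y$. (The construction makes sense for any $N\ge2$. With $N=2$ and $L=k/2$, every variable has correlation $2^{-\Omega(k)}$ with the label, as mentioned in the introduction.)

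For a slot $i$ in level $j$, let $p_i=2\pi_j/N$. Let $\mu$ be the product distribution in which $y$ is a fair coin and $\Pr[u_i=1]=p_i$. For a set $T$ of slots, let $\nu_T$ and $\mu_T$ be the marginals on $(u_T,y)$.

**Claim 11** *For every set $T$ of slots, $\chi^2(\nu_T\|\mu_T)\le500|T|^3/N^2$.*

The proof is in Appendix A.

We now hide the slots. Give each slot a block of $k$ variables, and let $s\in[k]^k$ choose one variable from each block. Under the distribution $\mathcal P_s$, the chosen variables and the label follow $\nu$. Every other variable in the block of slot $i$ is independently 1 with probability $p_i$.

Let $\mathcal D_s$ be the marginal of $\mathcal P_s$ on $x$, and let $c_s$ be the list on the chosen variables. This pair is $k$-separated. Under $\mathcal P_0$, all variables are independent with these same probabilities, and the label is an independent fair coin.

### 5.3 Proof of Theorem 10

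Hiding a moment-matching distribution on a few coordinates is a known method [11]. Deriving both kinds of lower bound from one moment estimate follows [7].

All inner products and norms are taken under $\mathcal P_0$. Put $g_s=\mathcal P_s/\mathcal P_0-1$. For two choices $s,s'$, let $T$ be the set of slots on which they agree. Condition on the label and on the variables chosen in $T$. The two likelihood ratios become independent, and each has conditional expectation $\nu_T/\mu_T$. Hence

$$\langle g_s,g_{s'}\rangle=\chi^2(\nu_T\|\mu_T).$$

If $s$ and $s'$ are independent and uniform, then $|T|$ is binomial with parameters $k$ and $1/k$. So $\mathbf Ee^{|T|}\le e^{e-1}<6$. The inequality $t^a\le(a/e)^ae^t$ now gives $\mathbf E|T|^{3i}\le(9i^3)^i$ for $i\ge1$. By Claim 11,

$$\big\|\mathbf E_s\,g_s^{\otimes i}\big\|^2=\mathbf E_{s,s'}\langle g_s,g_{s'}\rangle^i\le\left(\frac{4500\,i^3}{N^2}\right)^i.\tag{7}$$

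*Part 1.* The oracle answers with the mean under $\mathcal P_0$ whenever that answer is legal, and with the true mean otherwise.

Fix a query $\phi$. Let $p_0$ and $V$ be its mean and variance under $\mathcal P_0$, and let $p$ be its mean under $\mathcal P_s$. We may assume $V>0$, since otherwise $\phi$ is constant. Put $\Delta_s=p-p_0=\langle g_s,\phi-p_0\rangle$.

If the answer $p_0$ is illegal, then $m\Delta_s^2$ exceeds both $p(1-p)$ and $|\Delta_s|$. In that case

$$2m\Delta_s^2>p(1-p)+|\Delta_s|\ge p_0(1-p_0)\ge V.$$

On the other hand, (7) and the Cauchy–Schwarz inequality give

$$\mathbf E_s\Delta_s^d=\big\langle\mathbf E_sg_s^{\otimes d},(\phi-p_0)^{\otimes d}\big\rangle\le\left(\frac{4500\,d^3V}{N^2}\right)^{d/2}.$$

Since $d$ is even, Markov's inequality shows that $p_0$ is illegal with probability at most $(9000md^3/N^2)^{d/2}\le2^{-d}$.

Fix the algorithm's coins, and run it with the answers given by $\mathcal P_0$. Treat the error indicator of its final hypothesis as one more query, whose mean under $\mathcal P_0$ is $1/2$. With probability at least $1-(q+1)2^{-d}$ over $s$, all these answers are legal. The real execution then produces this same hypothesis. Since $m\ge100$, its error is at least $1/2-1/20$.

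*Part 2.* Write the labelled examples as $Z_1,\dots,Z_m$. Their likelihood ratio, averaged over $s$, is

$$\sum_{I\subseteq[m]}\mathbf E_s\prod_{a\in I}g_s(Z_a).$$

The summands are mutually orthogonal, and those with $|I|>d$ are orthogonal to $f$. By the Cauchy–Schwarz inequality and (7), the squared difference of the two expectations is at most $\mathrm{Var}_{\mathcal P_0^m}(f)$ times

$$\sum_{i=1}^d\binom mi\left(\frac{4500\,i^3}{N^2}\right)^i\le\sum_{i=1}^d\left(\frac{4500\,e\,md^2}{N^2}\right)^i\le\sum_{i\ge1}\left(\frac e{8d}\right)^i\le\frac1d.\qquad■$$

The same proof gives a nearly tight distribution-free result for 2-term DNF formulae with $k=2N$ literals, $N\ge4$. Take two sets of $N$ slots, and let the label be 1 exactly when one of the sets is all zero. With probability $1/2$, set one random slot in each set to 1. Otherwise choose one of the sets at random, and set two distinct random slots in it to 1.

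With $p_i=1/N$, this distribution satisfies conditions (a)–(e) of Appendix A. Hence learning with polynomially many statistical queries requires $m=\Omega(k^2/\log^3k)$ when $n=k^2$. In the other direction, such a formula is a conjunction of $O(k^2)$ clauses of width two, so Winnow learns it with $O(k^2\log n)$ mistakes.

Gaps between $k$ and $k^2$ are known for sparse principal component analysis [2], and there is evidence for one in sparse linear regression [8]. Theorem 10 shows that the same gap arises for noiseless Boolean concepts.

## 6 Conclusion

When irrelevant attributes are independent of the relevant ones, decision lists and threshold functions can be learned attribute-efficiently in polynomial time, however large their weights. For decision lists $O(k^2\log n)$ examples suffice, and efficient statistical query algorithms cannot reduce the exponent.

The main open problem is still the distribution-free case. Theorem 2 constrains the form of a negative answer. In a family requiring superpolynomially many examples, the variables of the list cannot lie in any set of $\mathrm{poly}(k,\log n)$ variables which is independent of the rest. A natural next case is a distribution in which each variable depends on few others, but the graph of dependencies is connected.

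It would also be interesting to derive the gap of Section 5 from a standard assumption, such as the hardness of planted clique. This would extend it to all polynomial-time learners. Finally, we have not optimized the polynomial in Theorem 7. We do not know whether $\tilde O(k^2\log n)$ examples suffice for halfspaces in our setting.

## A Proof of Claim 11

For a set $V$ of slots, write $p^V=\prod_{i\in V}p_i$. We use only the following properties of $\nu$.

- **(a)** The label is a fair coin, and at most three slots equal 1.
- **(b)** Each $p_i$ is at most $1/N\le1/4$, and $\sum_ip_i\le2$.
- **(c)** Each slot is *balanced* or *light*. A balanced slot has $\Pr[u_i=1,y=b]=p_i/2$ for both $b$. A light slot has $p_i\le2/N^2$, and both of these probabilities are at most $p_i/2$.
- **(d)** For $i\ne i'$, we have $\Pr[u_i=u_{i'}=1]\le\min\{p_i,p_{i'}\}/N$.
- **(e)** For $|V|=3$, we have $\Pr[u_i=1\text{ for all }i\in V]^2\le p^V/N^2$.

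Properties (a)–(c) follow directly from Section 5.2, with level $L$ light.

For (d), let $p$ be the value of $p_i$ in level $j$. Two given slots of level $j$ both equal 1 with probability at most $p/(2(N-1))\le p/N$. A slot of level $j$ and a slot of level $j-1$ both equal 1 with probability $p/N$. No other pair occurs.

For (e), a triple that occurs has one slot in some level $j$ and two in level $j-1$. Its probability is $p/(N(N-1))$, and $p^V=4p^3$. The required inequality is $4p(N-1)^2\ge1$, which holds because $p\ge1/N^2$.

The claim is trivial for empty $T$, so let $t=|T|\ge1$. For $V\subseteq T$, let $\nu(V,b)$ be the probability that $y=b$ and that $V$ is exactly the set of ones in $T$. Define $\mu(V,b)$ in the same way. Since $1-p\ge4^{-p}$ for $p\le1/2$, property (b) gives

$$\mu(V,b)\ge p^V/32.$$

We split the sum

$$\chi^2(\nu_T\|\mu_T)=\sum_{V,b}\frac{(\nu(V,b)-\mu(V,b))^2}{\mu(V,b)}$$

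according to the size of $V$.

*Terms with $|V|\ge2$.* Each is at most $\nu(V,b)^2/\mu(V,b)+\mu(V,b)$. By (d) and (e), $\sum_b\nu(V,b)^2\le p^V/N^2$ when $|V|\in\{2,3\}$, and by (a) this sum vanishes for larger $V$. Under $\mu$, the probability of at least two ones in $T$ is at most $\binom t2/N^2$. These terms contribute at most

$$\frac{33\binom t2+32\binom t3}{N^2}\le\frac{22t^3}{N^2}.$$

*Terms with $V=\{i\}$.* Under either distribution, the probability of $(\{i\},b)$ falls short of $\Pr[u_i=1,y=b]$ by an amount between 0 and $tp_i/N$. By (c), $|\nu(V,b)-\mu(V,b)|$ is at most $tp_i/N$ for a balanced slot, and at most $tp_i/N+p_i/2$ for a light one. So the term is at most $64t^2p_i/N^2$, plus $16p_i$ if the slot is light. The sum over $i$ and $b$ is at most

$$\frac{256t^2+64t}{N^2}\le\frac{320t^2}{N^2}.$$

*Terms with $V=\emptyset$.* By the Bonferroni inequalities, under either distribution the probability of $(\emptyset,b)$ exceeds $\frac12-\sum_{i\in T}\Pr[u_i=1,y=b]$ by an amount between 0 and $\binom t2/N^2$. By (c), the sums for the two distributions differ by at most $t/N^2$. So $|\nu(\emptyset,b)-\mu(\emptyset,b)|\le\min\{1,t^2/N^2\}$, and these two terms contribute at most $64t^2/N^2$.

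The total is at most $406t^3/N^2$. ■
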